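\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}\newcommand{\cB}{\mathcal B}\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}\newcommand{\cN}{\mathcal N}
\newcommand{\xb}{\mathbf x}\newcommand{\yb}{\mathbf y}\newcommand{\zb}{\mathbf z}
\newcommand{\wb}{\mathbf w}\newcommand{\vb}{\mathbf v}\newcommand{\gb}{\mathbf g}
\newcommand{\rb}{\mathbf r}\newcommand{\eb}{\mathbf e}\newcommand{\hb}{\mathbf h}
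\newcommand{\Xb}{\mathbf X}\newcommand{\Kb}{\mathbf K}\newcommand{\Ib}{\mathbf I}
\newcommand{\Ab}{\mathbf A}\newcommand{\Ub}{\mathbf U}\newcommand{\Gb}{\mathbf G}
\newcommand{\btheta}{\bm\theta}\newcommand{\bxi}{\bm\xi}
\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\newcommand{\KL}{D_{\mathrm{KL}}}\newcommand{\sg}{\mathrm{sg}}
\newcommand{\hs}{\hat\sigma}\newcommand{\bt}{\bar\tau}\newcommand{\ind}{\mathbf 1}

\title{From Kernels to Features: The Exact Limit of\\ Noisy Gradient Descent for Two-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer network trained by noisy gradient descent with weight decay acts like a kernel method when its output scale $\alpha$ is very large, and it can learn features when $\alpha$ is of order one. We determine the function that it learns at the scales in between. We consider $n\gg d$ inputs drawn uniformly from the sphere in $\RR^d$, an arbitrary bounded target and a bounded smooth activation, away from the transition points of kernel regression. In high dimension, the long-time limit of training solves a lasso problem. The part of the target that a kernel can learn is not penalized. The rest pays an explicit Barron-type norm with weight $\lambda\sqrt d/(2\alpha)+\kappa\alpha\sqrt d/n$, where $\lambda$ is the regularization parameter and $\kappa$ is a constant of the activation. This gives the exact test error and the exact point where the kernel regime ends. It also shows that for $\sqrt n\ll\alpha\ll n/\sqrt d$ the network can interpolate noisy labels and learn every Barron function, while its parameter distribution stays asymptotically at initialization. The formula extends to finite width $m$. In particular, it gives the posterior mean of the standard Bayesian two-layer network for $m\gg n$, which leaves the Gaussian process limit at an explicit width of order $n^2/d$.
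\end{abstract}

\section{Introduction}
Wide neural networks can be trained in two very different regimes. If the output is multiplied by a large factor $\alpha$, training is ``lazy'' and the network acts as a kernel method \citep{jacot,cob}. If $\alpha$ is of order one, as in mean-field analysis \citep{mmn,cb}, the hidden units can adapt to the target. The network can then learn functions for which kernel methods need far more samples \citep{bach,suzuki,mwe}.

\citet{chen} brought the two regimes into one model. They studied noisy gradient descent with weight decay at scale $\alpha$. At infinite width, this algorithm minimizes the training loss plus the KL-divergence between the parameter distribution and its initialization. They proved that for large $\alpha$ the distribution stays close to initialization and the loss decays as it does for a kernel method. They also bounded the generalization error of the minimizer.

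These results, like the later upper bounds in the mean-field scaling, do not identify the function that is learned. They leave open where the kernel regime ends, what replaces it, and whether closeness in distribution forces a network to predict like a kernel. The passage between the two regimes is known exactly for diagonal linear networks \citep{woodworth}. For nonlinear networks with a general activation, it has been described mainly by the heuristics of statistical physics. This leads to the following question:
\begin{center}
\emph{Which function does a two-layer network trained by noisy gradient descent learn at scale $\alpha$?}
\end{center}
We answer it in high dimension, for uniform inputs on the sphere and with no structural assumption on the target. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove that the limit of training is asymptotically the solution of a deterministic lasso problem (Theorem~\ref{thm:main}). The sample size, the scale and the regularization enter only through a polynomial degree $k$ and a penalty weight $\omega$. This yields the exact training and test errors, and the exact critical value of $\omega$ below which the network improves on its kernel (Corollary~\ref{cor:threshold}).
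\item We show that $n\gg d+\alpha\sqrt d$ samples suffice to learn Barron functions, and that the term $\alpha\sqrt d$ is necessary. For $\sqrt n\ll\alpha\ll n/\sqrt d$ these functions are learned even when noisy labels are interpolated (Theorem~\ref{thm:rich}). The KL-divergence to initialization tends to zero in this range, so closeness in distribution does not imply kernel predictions.
\item We transfer the results to finite width $m$ (Theorem~\ref{thm:finite}). In the neural tangent kernel (NTK) scaling $\alpha=\sqrt m$, the only requirement on the width is $m\gg n$. We thus obtain the exact posterior mean of a nonlinear Bayesian network on both sides of its feature learning transition.
\end{itemize}
Our results concern the long-time limit of training. We make no claim that it is reached in polynomial time.

\medskip
\noindent\textbf{Notation} Vectors and matrices are in bold, and $\|\cdot\|_2$ is the Euclidean or the spectral norm. For functions on the sphere $\mathbb S^{d-1}$, the symbols $\la\cdot,\cdot\ra$ and $\|\cdot\|$ refer to $L^2$ of the uniform distribution, and $\|\cdot\|_{L^q}$ to $L^q$. For functions of $\btheta\sim\rho_0=\cN(0,\Ib_d)$, we write $\EE_0$ for the expectation and $\|\cdot\|_0$ for the $L^2$ norm. Limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$. The symbols $o_\PP$, $O_\PP$ and ``w.h.p.'' (with probability tending to one) refer to the training sample. The letter $C$ denotes constants that depend only on the quantities $\sigma,k,\delta,\omega_0$ introduced below. The constants in $O(\cdot)$ and $o(\cdot)$ may depend on any parameter that is held fixed.

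\section{Related Work}
Our setting is that of \citet{chen}. Convergence of the underlying mean-field Langevin dynamics was studied by \citet{mmn,nws,chizat22}, and kernel-like behavior of deep networks under noise and weight decay by \citet{avidan,tsipory}. In the mean-field scaling, \citet{suzuki,takakura,mwe} proved sample complexity bounds that improve on kernel methods, and \citet{shang} studied the geometry of the learned features. \citet{vaintrob} compared learnability at infinite and at polynomial width. We compute the limiting predictor itself, for an arbitrary target and as a function of the scale.

The closest rigorous result is the theorem of \citet{gmmm}, by which kernel ridge regression with $d^k\ll n\ll d^{k+1}$ samples learns exactly the degree-$k$ part of the target. Theorem~\ref{thm:main} extends it from kernels to trained networks. The high-degree part of the kernel acts as an additional ridge and produces a ``simple plus spiky'' interpolant \citep{bmr}. We show that this mechanism persists under feature learning. Earlier results on benign overfitting beyond the kernel regime, such as \citet{cao,frei}, treat classification under specific signal-plus-noise models. Exact asymptotics for regularized networks with quadratic activation were obtained by \citet{erba}. The norm that appears in our limit is a relative of those of \citet{barron,bach}.

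For a fixed data set, the posterior of a Bayesian network converges to a Gaussian process posterior as the width grows \citep{hron}. For width proportional to the sample size, \citet{lisom,pacelli} proposed a description by a rescaled kernel. \citet{rubin,meegen} predicted, by non-rigorous methods, phases in which a subpopulation of neurons specializes. The scaling arguments of \citet{rubin25} suggest the order $\sqrt{md}$ for the cost of specialization. Our theorems confirm this picture and supply the exact constants.

\section{Problem Setting and Preliminaries}\label{sec:setting}
Let $(\xb_i,y_i)$, $i=1,\dots,n$, be i.i.d. training examples. The matrix $\Xb$ has rows $\xb_i^\top$, and $f(\Xb)$ is the vector with entries $f(\xb_i)$. The network of width $m$ and its training objective are
\[
f_m(\xb)=\frac\alpha m\sum_{j=1}^mu_j\sigma(\btheta_j^\top\xb),\qquad
\hat Q=\frac1n\|f_m(\Xb)-\yb\|_2^2+\frac\lambda{2m}\sum_{j=1}^m\big(u_j^2+\|\btheta_j\|_2^2\big).
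\]
In continuous time, noisy gradient descent is the diffusion
\begin{equation}\label{eq:ngd}
d(\btheta_j,u_j)=-m\nabla_{(\btheta_j,u_j)}\hat Q\,dt+\sqrt{2\lambda}\,d\mathbf B_j,
\end{equation}
where the $\mathbf B_j$ are independent Brownian motions. Its stationary density is proportional to $\exp(-m\hat Q/\lambda)$. We write $\bar f_m$ for the stationary mean of $f_m$, which is also its long-time average.

At infinite width the network is $f(p,\xb)=\alpha\int u\sigma(\btheta^\top\xb)\,dp(\btheta,u)$, which we abbreviate to $f(p)$. The dynamics becomes a gradient flow of
\[
Q(p)=\frac1n\|f(p,\Xb)-\yb\|_2^2+\lambda\KL(p\|p_0),\qquad p_0=\cN(0,\Ib_{d+1}).
\]
As in \citet{chen}, we study the unique minimizer $p^*$ of $Q$. It is convenient to rescale:
\begin{equation}\label{eq:J}
J(p)=\frac{\alpha^2}\lambda Q(p)=\frac1{2\tau}\|f(p,\Xb)-\yb\|_2^2+\alpha^2\KL(p\|p_0),\qquad\tau=\frac{n\lambda}{2\alpha^2}.
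\end{equation}
We also allow $\lambda=0$, understood as the limit $\lambda\downarrow0$. The first term of $J$ is then the constraint $f(p,\Xb)=\yb$, and $p^*$ is the interpolant closest to $p_0$. Under our assumptions the constraint is feasible w.h.p.

Let $\hs_0,\hs_1,\dots$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. The kernel that matters in the long-time limit is the second-layer part of the NTK. On the sphere it equals
\[
K(\xb,\xb')=\EE_0\big[\sigma(\btheta^\top\xb)\sigma(\btheta^\top\xb')\big]=\sum_{j\ge0}\hs_j^2(\xb^\top\xb')^j.
\]
Learned features will be described by clusters of neurons. For $\wb\in\RR^d$ and $s>0$ with $(\wb,s)\ne(0,1)$, define the \emph{atom} $\psi_{\wb,s}$ and its \emph{price} $c(\wb,s)$ by
\begin{equation}\label{eq:atom}
\psi_{\wb,s}(\xb)=\EE_{\xi\sim\cN(0,1)}\,\sigma(\sqrt d\,\wb^\top\xb+s\xi)-\hs_0,\qquad
c(\wb,s)=\sqrt{\|\wb\|_2^2+s^2-1-2\log s}.
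\end{equation}
The cluster $\btheta\sim\cN(\sqrt d\,\wb,s^2\Ib_d)$ has mean output $\psi_{\wb,s}+\hs_0$, and its KL-divergence to $\rho_0$ is $d\,c(\wb,s)^2/2$.

\section{Main Results}\label{sec:main}
The activation is fixed. The quantities $n,\alpha,\lambda,m$ and the distribution of the labels may depend on $d$.

\begin{assumption}\label{as:data}
The input $\xb$ is uniform on $\mathbb S^{d-1}$, and $|y|\le1$.
\end{assumption}
We write $f^*(\xb)=\EE[y\mid\xb]$ and $\varsigma^2=\EE(y-f^*(\xb))^2$. Nothing else is assumed about the target or the noise.

\begin{assumption}\label{as:act}
The function $\sigma$ is non-constant and continuously differentiable, and $|\sigma|,|\sigma'|\le G$.
\end{assumption}
This is weaker than the smoothness condition of \citet{chen}. It holds for the sigmoid and $\tanh$ functions.

\begin{assumption}\label{as:scale}
We have $\alpha\ge1$ and $n\gg d$. For a fixed integer $k\ge0$ and a fixed $\delta>0$,
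\[
d^{k+\delta}\le N\le d^{k+1-\delta},\qquad\text{where}\quad N=\frac n{\tau+\kappa},\quad\kappa=\sum_{j>k}\hs_j^2.
\]
\end{assumption}
Here $\kappa>0$ because $\sigma$ is not a polynomial. The number $N\asymp\min\{n,\alpha^2/\lambda\}$ is the effective sample size. As in \citet{gmmm}, the assumption keeps it away from the integer powers of $d$, where kernel regression passes from one degree to the next.

Let $\cP$ be the span of the eigenfunctions of $K$ with eigenvalue at least $1/N$. Let $P$ be the projection onto $\cP$, and $P^\perp=I-P$. If $\hs_0,\dots,\hs_k\ne0$, then $\cP$ is the space of polynomials of degree at most $k$, and $Pf^*$ is the function that kernel ridge regression learns. Define the seminorms
\[
\|f\|_\cB=\inf\Big\{\sum_l|b_l|\,c(\wb_l,s_l):\ f=q+\sum_lb_l\psi_{\wb_l,s_l},\ q\in\cP\Big\},\qquad
\|\phi\|_*=\sup_{\wb,s}\frac{|\la\phi,\psi_{\wb,s}\ra|}{c(\wb,s)},
\]
where the sums are finite and $\inf\emptyset=\infty$. The first is a Barron-type norm. For example, if $\sigma=\sin+\cos$, then the wave $\sigma(\sqrt d\,\wb^\top\xb)$ has price $\min_se^{s^2/2}c(\wb,s)$. This lies between $\|\wb\|_2$ and $\sqrt e\,\|\wb\|_2$, so up to a constant it is the weight used by \citet{barron}.

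\subsection{The Learned Function}
The limit of training is described by the lasso objective
\begin{equation}\label{eq:lasso}
\cE_\omega(f)=\frac12\|f-f^*\|^2+\omega\|f\|_\cB,\qquad
\omega=\frac{\alpha\sqrt d}N=\frac{\lambda\sqrt d}{2\alpha}+\frac{\kappa\,\alpha\sqrt d}n.
\end{equation}
By strong convexity, all minimizing sequences of $\cE_\omega$ converge in $L^2$ to one function, which we call $f_\omega$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:data}--\ref{as:scale} hold and that $\omega\ge\omega_0$ for a constant $\omega_0>0$. Then
\[
\|f(p^*)-f_\omega\|=o_\PP(1).
\]
The test and training losses satisfy
\begin{align*}
\EE_{\xb,y}(f(p^*,\xb)-y)^2&=\varsigma^2+\|f^*-f_\omega\|^2+o_\PP(1),\\
\frac1n\|f(p^*,\Xb)-\yb\|_2^2&=\Big(\frac\tau{\tau+\kappa}\Big)^2\big(\varsigma^2+\|f^*-f_\omega\|^2\big)+o_\PP(1).
\end{align*}
\end{theorem}

The trained network thus learns the kernel part $Pf^*$ in full and soft-thresholds the rest over the dictionary \eqref{eq:atom}. The first term of $\omega$ comes from the explicit regularization. The second is present even at $\lambda=0$. It arises because the neurons that stay at initialization can memorize residuals cheaply, so a feature is learned only if it costs less than memorization. For $\alpha=1$ and $\lambda\asymp d^{-1/2}$ we have $k=0$, and the theorem identifies the limit of the usual mean-field Langevin dynamics for every $n\gg d$.

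\begin{corollary}\label{cor:threshold}
Let $\omega_c=\|P^\perp f^*\|_*$. Then $f_\omega=Pf^*$ if and only if $\omega\ge\omega_c$. Moreover,
\[
\frac{\min\{\omega,\omega_c\}^2}{2G^2}\le\|f^*-f_\omega\|^2\le\|P^\perp f^*\|^2-\frac{(\omega_c-\omega)_+^2}{2G^2}.
\]
\end{corollary}

For a given $\tau$, the kernel regime therefore ends at
\[
\alpha_c=\frac{\omega_c}{\tau+\kappa}\cdot\frac n{\sqrt d}.
\]
For comparison, the optimization theorem of \citet{chen} requires $\alpha$ to be at least of order $n^2\sqrt d$.

For multi-index targets the limit does not depend on the dimension. Fix a measurable $\varphi:\RR^\ell\to[-1,1]$. Define $\varphi_\omega$ and $\bar\omega_c$ like $f_\omega$ and $\omega_c$, but in $L^2$ of $\zb\sim\cN(0,\Ib_\ell)$. That is, the target is $\varphi$, the unpenalized space consists of the polynomials of degree at most $k$, and the atoms are $\EE_\xi\sigma(\wb^\top\zb+s\xi)-\hs_0$ with $\wb\in\RR^\ell$.

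\begin{proposition}\label{prop:index}
Suppose that Assumptions~\ref{as:data}--\ref{as:scale} hold and that $\hs_j\neq0$ for all $j$. Let $f^*(\xb)=\varphi(\sqrt d\,\Ub^\top\xb)$, where $\Ub^\top\Ub=\Ib_\ell$ and $\varphi$ is not a.e. constant. Then $\omega_c\to\bar\omega_c>0$. If $\omega\to\bar\omega\in(0,\infty)$, then $\|f_\omega-\varphi_{\bar\omega}(\sqrt d\,\Ub^\top\cdot)\|\to0$. Moreover, $f^*$ is of Barron type in the sense defined below.
\end{proposition}
The condition on $\sigma$ holds for $\sin+\cos$, and for $\tanh(\cdot+b)$ with all but countably many $b$.

\subsection{Feature Learning and Benign Overfitting}
We now let $\omega$ tend to zero. Call $f^*$ \emph{of Barron type} if for each $\eta>0$ there is a constant $B$ such that, for all large $d$, some $f$ satisfies $\|f-f^*\|\le\eta$ and $\|f\|_\cB\le B$. Taking $s$ small in \eqref{eq:atom} shows that this covers all networks $\sum_lb_l\sigma(\sqrt d\,\wb_l^\top\xb)$ with $\sum_l|b_l|(1+\|\wb_l\|_2)=O(1)$.

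\begin{theorem}\label{thm:rich}
Suppose that Assumptions~\ref{as:data}--\ref{as:scale} hold, that $f^*$ is of Barron type, and that $\sqrt{d/n}\ll\omega\ll1$. Then
\[
\|f(p^*)-f^*\|_{L^1}=o_\PP(1),\qquad\text{and}\qquad\KL(p^*\|p_0)\le N/\alpha^2\quad\text{w.h.p.}
\]
In particular, the truncation of $f(p^*)$ to $[-1,1]$ has test loss $\varsigma^2+o_\PP(1)$.
\end{theorem}

The two theorems determine the sample complexity at a given scale. Let $\alpha=d^a$ with $a\ge0$ and $a+1/2\notin\mathbb Z$. If $n\gg d+\alpha\sqrt d$, we can choose $\lambda$ so that $\omega\to0$ slowly, and Theorem~\ref{thm:rich} applies. If $n=O(\alpha\sqrt d)$, then $\omega$ is bounded below. By Corollary~\ref{cor:threshold}, the targets of Proposition~\ref{prop:index} are then not learned for any $\lambda$ allowed by Assumption~\ref{as:scale}.

At $\lambda=0$, the condition on $\omega$ in Theorem~\ref{thm:rich} reads
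\[
\sqrt n\ll\alpha\ll n/\sqrt d.
\]
In this range the truncated network fits every noisy label and attains the Bayes risk, already with $n=d^{1+\delta}$ samples. Rotation-invariant kernel methods learn only a polynomial of bounded degree from polynomially many samples \citep{gmmm}. Yet $\KL(p^*\|p_0)\le n/(\kappa\alpha^2)\to0$. The $\chi^2$-divergence bound of \citet{chen} cannot detect this effect, because the $\chi^2$-divergence of a teacher distribution dominates the squared RKHS norm of its function.

\subsection{Networks of Finite Width}
\begin{theorem}\label{thm:finite}
Suppose that $\tau$ is bounded below by a positive constant and that $m\gg N+\alpha\sqrt N$. Then the statements about $f(p^*)$ in Theorems~\ref{thm:main} and~\ref{thm:rich} also hold for the stationary mean $\bar f_m$ of \eqref{eq:ngd}.
\end{theorem}

Take $\alpha=\sqrt m$ and a fixed $\tau>0$. Then $\bar f_m$ is the posterior mean of the standard Bayesian two-layer network with noise variance $\tau$. The width condition becomes $m\gg n$, and
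\[
\omega=(\tau+\kappa)\frac{\sqrt{md}}n.
\]
For the targets of Proposition~\ref{prop:index}, the posterior mean agrees asymptotically with that of the Gaussian process exactly when
\[
m\ge(1-o(1))\Big(\frac{\bar\omega_c}{\tau+\kappa}\Big)^2\frac{n^2}d,
\]
and it converges to $f^*$ in $L^1$ for $n\ll m\ll n^2/d$. The ratio $m/n$ may diverge arbitrarily slowly here. Hence the description by a rescaled kernel \citep{lisom,pacelli} cannot hold for all fixed ratios $m/n$ at these sample sizes.

\section{Proof of the Main Results}\label{sec:proof}
This section proves the three theorems from a sequence of lemmas, which are proved in Appendix~\ref{app:A}. Corollary~\ref{cor:threshold} and Proposition~\ref{prop:index} are proved in Appendix~\ref{app:C}. Assumptions~\ref{as:data}--\ref{as:scale} are in force, and $d$ is large.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:rich}}
We prove both theorems for every \emph{near-minimizer}, that is, for every data-dependent $p$ with $J(p)\le J(p^*)+o_\PP(N)$. Put $\bt=\tau+\kappa$ and
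\[
T\phi(\btheta)=\EE_\xb[\phi(\xb)\sigma(\btheta^\top\xb)],\qquad
T^*a(\xb)=\EE_0[a(\btheta)\sigma(\btheta^\top\xb)],\qquad
H_\gb(\btheta)=\sum_{i=1}^ng_i\sigma(\btheta^\top\xb_i).
\]
Then $T^*T$ is the integral operator of $K$, and $\|H_\gb\|_0^2=\gb^\top\Kb\gb$, where $\Kb$ is the Gram matrix of $K$.

\medskip\noindent\textbf{Step 1: Splitting the KL-divergence.} Define the even convex functions
\[
\Lambda(h)=\alpha^2\big(e^{h^2/(2\alpha^2)}-1\big),\qquad R(h)=\Lambda(h)-h^2/2.
\]
Both are nonnegative, and both decrease in $\alpha$. Let $R^*\ge0$ be the convex conjugate of $R$. Every network splits into a lazy part, which pays its RKHS norm, and an active part.

\begin{lemma}\label{lem:split}
If $\KL(p\|p_0)<\infty$, then $f(p)=T^*(a_1+a_2)$ for some $a_1,a_2\in L^1(\rho_0)$ with
\[
\tfrac12\|a_1\|_0^2+\EE_0R^*(a_2)\le\alpha^2\KL(p\|p_0).
\]
\end{lemma}

\noindent\textbf{Step 2: The lazy part acts as a ridge.} Let $\Pi$ be the orthogonal projection of $\RR^n$ onto $\{q(\Xb):q\in\cP\}$, and let $\Pi^\perp=\Ib-\Pi$. The next lemma collects what we need from the kernel theory of \citet{gmmm}.

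\begin{lemma}\label{lem:kernel}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The space $\cP$ consists of polynomials of degree at most $k$. It contains the spherical harmonics of degree $j\le k$ whenever $\hs_j\ne0$. The eigenvalues of $K$ are at least $d^{-k}/C$ on $\cP$ and at most $Cd^{-k-1}$ on $\cP^\perp$.
\item We have $\Kb=\Kb_\cP+\Kb_\perp$ with $\Kb_\cP\succeq0$, $\Kb_\cP\Pi^\perp=0$ and $\|\Kb_\perp-\kappa\Ib\|_2=o_\PP(\bt)$.
\item If $\EE r(\xb,y)^2=O(1)$ and $\EE[r(\xb,y)q(\xb)]=0$ for all $q\in\cP$, then $\rb=(r(\xb_i,y_i))_i$ satisfies $\|\Pi\rb\|_2^2=O_\PP(d^k)=o_\PP(n)$.
\end{enumerate}
\end{lemma}
In particular, the constant function $\hs_0$ always lies in $\cP$. Hypercontractivity on the sphere \citep{beckner} and H\"older's inequality give
\begin{equation}\label{eq:hyper}
\|q\|_{L^4}\le C\|q\|_{L^1}\qquad\text{for all }q\in\cP.
\end{equation}

\noindent\textbf{Step 3: The active part acts as a lasso.} The following lemma is the core of the proof. In dual form, it says that no distribution of neurons buys correlation with a residual $\phi$ more cheaply than the Gaussian clusters in \eqref{eq:atom} do.

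\begin{lemma}\label{lem:key}
Suppose that $\omega\ge\omega_0$, and fix $M>0$ and $\gamma\in(0,1)$. Then $\EE_0\Lambda(NT\phi)=o(N)$, uniformly over all $\phi\perp\cP$ with $\|\phi\|\le M$ and $\|\phi\|_*\le\gamma\omega$.
\end{lemma}
The proof reduces a large deviation problem to bounded dimension by an energy increment argument. This follows the spirit of \citet{frieze} and \citet{cv}.

\medskip\noindent\textbf{Step 4: Matching bounds on the objective.} We first record the optimality conditions of the lasso.

\begin{lemma}\label{lem:lasso}
The residual $\phi=f^*-f_\omega$ satisfies $\phi\perp\cP$, $\|\phi\|_*\le\omega$, $\|\phi\|\le\|f^*\|$ and $\inf\cE_\omega=\la\phi,f^*\ra-\|\phi\|^2/2$. Moreover, $\|f_\omega\|_{L^4}\le C(1+1/\omega)$.
\end{lemma}

Let $f_\infty=f_\omega$ in the setting of Theorem~\ref{thm:main}, and $f_\infty=f^*$ in the setting of Theorem~\ref{thm:rich}. In both settings, put
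\[
\phi=f^*-f_\infty,\qquad\rb=\yb-f_\infty(\Xb),\qquad v^*=\la\phi,f^*\ra-\tfrac12\|\phi\|^2+\tfrac12\varsigma^2\in[0,\tfrac12].
\]
In both settings we also have $\|f_\infty\|_{L^4}\le C$ and
\begin{equation}\label{eq:chi}
\chi:=\frac N{\alpha\sqrt n}=\frac{\sqrt{d/n}}\omega\to0,\qquad
\frac{\|\rb\|_2^2}n=\varsigma^2+\|\phi\|^2+o_\PP(1)\le1+o_\PP(1).
\end{equation}

\begin{lemma}\label{lem:upper}
$J(p^*)\le N(v^*+o_\PP(1))$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Fix $\epsilon\in(0,1)$ and let $\gb=(1-\epsilon)\Pi^\perp\rb/\bt$. Then
\[
D(\gb):=\gb^\top\yb-\tfrac12\gb^\top(\Kb+\tau\Ib)\gb-\EE_0R(H_\gb)\ge N\big((1-\epsilon)v^*-o_\PP(1)\big).
\]
\end{lemma}

\noindent\textbf{Step 5: From training inputs to test inputs.} Uniform convergence cannot be applied directly to a network that interpolates noise. We will subtract an explicit spiky function and show that the remainder lies in the deterministic class
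\[
\cF_\epsilon=\big\{T^*(b+a):\ \|b\|_0^2\le2\epsilon N,\ \EE_0R^*(a)\le N\big\}.
\]
The following bound adapts the KL-based Rademacher complexity bound of \citet{chen}.

\begin{lemma}\label{lem:uc}
$\EE\sup_{F\in\cF_\epsilon}\big|\|F-f_\infty\|_{L^1}-\frac1n\sum_i|F(\xb_i)-f_\infty(\xb_i)|\big|\le C\sqrt\epsilon+o(1)$.
\end{lemma}
The last lemma lets us pass from $L^1$ to $L^2$.

\begin{lemma}\label{lem:ui}
Suppose that $\omega\ge\omega_0$, and fix $\eta\in(0,1]$. For large $d$, every $p$ with $\alpha^2\KL(p\|p_0)\le N$ and every $A\subset\mathbb S^{d-1}$ of measure at most $\eta$ satisfy $\|\ind_AP^\perp f(p)\|\le C\eta^{1/4}$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:rich}]
Let $p$ be a near-minimizer and write $f=f(p)$. Take $a_1,a_2$ from Lemma~\ref{lem:split} and $\gb$ from Lemma~\ref{lem:lower}. We have
\begin{align*}
\tfrac1{2\tau}\|\yb-f(\Xb)\|_2^2&=\tfrac1{2\tau}\|\yb-f(\Xb)-\tau\gb\|_2^2+\gb^\top(\yb-f(\Xb))-\tfrac\tau2\|\gb\|_2^2,\\
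\tfrac12\|a_1\|_0^2&=\tfrac12\|a_1-H_\gb\|_0^2+\EE_0[a_1H_\gb]-\tfrac12\gb^\top\Kb\gb,\\
\EE_0R^*(a_2)&\ge\EE_0[a_2H_\gb]-\EE_0R(H_\gb).
\end{align*}
For $\tau=0$ we have $f(\Xb)=\yb$, and every term of the first line is read as zero. Since $\gb^\top f(\Xb)=\EE_0[(a_1+a_2)H_\gb]$, the three lines add up to
\[
J(p)-D(\gb)\ge\tfrac1{2\tau}\|\yb-f(\Xb)-\tau\gb\|_2^2+\tfrac12\|a_1-H_\gb\|_0^2.
\]
By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, w.h.p. $J(p)\le N$ and $J(p)-D(\gb)\le\epsilon N$. As $\tau N\le n$, it follows that w.h.p.
\begin{equation}\label{eq:close}
\|\yb-f(\Xb)-\tau\gb\|_2^2\le2\epsilon n,\qquad\|a_1-H_\gb\|_0^2\le2\epsilon N,\qquad\EE_0R^*(a_2)\le\alpha^2\KL(p\|p_0)\le N.
\end{equation}
This proves the bound on the KL-divergence. By Lemma~\ref{lem:kernel}(b,c),
\begin{equation}\label{eq:g}
\|\bt\gb-(1-\epsilon)\rb\|_2=o_\PP(\sqrt n),\qquad\|(\Kb+\tau\Ib)\gb-(1-\epsilon)\rb\|_2=o_\PP(\sqrt n).
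\end{equation}
Since $\epsilon$ is arbitrary, \eqref{eq:chi} and the first bounds in \eqref{eq:close} and \eqref{eq:g} give the formula for the training loss.

The spiky function is $f_\gb=T^*H_\gb=\sum_ig_iK(\xb_i,\cdot)$. It is orthogonal to $\cP$ because $\Pi\gb=0$. Hence Lemma~\ref{lem:kernel}(a,b) gives
\[
\|f_\gb\|^2\le Cd^{-k-1}\gb^\top\Kb\gb=O_\PP(Nd^{-k-1})=o_\PP(1).
\]
By \eqref{eq:close}, the remainder $F=f-f_\gb$ lies in $\cF_\epsilon$ w.h.p. On the training inputs,
\[
F(\Xb)-f_\infty(\Xb)=\big(f(\Xb)+\tau\gb-\yb\big)+\big(\rb-(\Kb+\tau\Ib)\gb\big).
\]
By \eqref{eq:close} and \eqref{eq:g}, this vector has norm at most $C\sqrt{\epsilon n}$ w.h.p. Lemma~\ref{lem:uc} and Markov's inequality now give $\|F-f_\infty\|_{L^1}\le C\epsilon^{1/4}$ with probability at least $1-C\epsilon^{1/4}-o(1)$. Since $\epsilon$ is arbitrary, $\|f-f_\infty\|_{L^1}=o_\PP(1)$. This proves Theorem~\ref{thm:rich}.

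Now let $\omega\ge\omega_0$. Lemma~\ref{lem:ui} with $\eta=1$ gives $\|P^\perp f\|\le C$ w.h.p. Therefore $\|Pf\|_{L^1}\le C$, and $\|Pf-f_\omega\|_{L^4}\le C$ by \eqref{eq:hyper}. For fixed $\eta$, the set $A=\{|f-f_\omega|>\eta\}$ has measure at most $\eta$ w.h.p. By Lemma~\ref{lem:ui} and H\"older's inequality,
\[
\|f-f_\omega\|\le\eta+\|\ind_AP^\perp f\|+\|\ind_A(Pf-f_\omega)\|\le C\eta^{1/4}\quad\text{w.h.p.}
\]
This proves Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
We compare the stationary law with a product measure, as is common in particle approximation \citep{nitanda24}. In the NTK scaling the output has fluctuations of order one, so a direct comparison is too coarse. We therefore integrate out the second layer first.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
It suffices to find a near-minimizer $\bar p$ with $f(\bar p)=\bar f_m$. The argument works for every training set. Put $\beta=m/\alpha^2$, $\Theta=(\btheta_j)_j$, $\hb_j=\sigma(\Xb\btheta_j)$ and $\Ab=\tau\Ib+m^{-1}\sum_j\hb_j\hb_j^\top$. In the variables $b_j=\alpha u_j$, the stationary law is proportional to $e^{-\beta S(\Theta,b)}\,db\,\rho_0^{\otimes m}(d\Theta)$, where
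\[
S(\Theta,b)=\frac1{2\tau}\Big\|\yb-\frac1m\sum_jb_j\hb_j\Big\|_2^2+\frac1{2m}\sum_jb_j^2.
\]
Given $\Theta$, the vector $b$ is Gaussian, and its mean is the minimizer $b^*(\Theta)$ of $S(\Theta,\cdot)$. Integrating over $b$ shows that the law $\mu$ of $\Theta$ has density proportional to $(\det\Ab)^{-1/2}e^{-\beta S(\Theta,b^*)}$ with respect to $\rho_0^{\otimes m}$. By the Gibbs variational principle, $\mu$ minimizes $\cG(\nu)+\beta^{-1}\EE_\nu W$ over all laws $\nu$. Here
\[
\cG(\nu)=\EE_\nu S(\Theta,b^*)+\beta^{-1}\KL(\nu\|\rho_0^{\otimes m}),
\]
and $W$ is $\frac12\log\det\Ab$ minus its mean under $\rho_0^{\otimes m}$.

Adding one neuron increases $\log\det\Ab$ by an amount between $0$ and $\Delta=nG^2/(m\tau)=O(N/m)$. So $W$ has bounded differences $\Delta$. McDiarmid's bound on the moment generating function and the Donsker--Varadhan formula give
\begin{equation}\label{eq:logdet}
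\beta^{-1}|\EE_\nu W|\le\beta^{-1}\Delta\sqrt{m\KL(\nu\|\rho_0^{\otimes m})}\le\alpha\Delta\sqrt{\cG(\nu)},\qquad\text{where }\alpha\Delta=o(\sqrt N).
\end{equation}
Let $\rho$ be the $\btheta$-marginal of $p^*$, and let $\bar u(\btheta)=\EE_{p^*}[u\mid\btheta]$. The chain rule gives $\KL(p^*\|p_0)\ge\KL(\rho\|\rho_0)+\EE_\rho\bar u^2/2$. We use the trial values $b_j=\alpha\bar u(\btheta_j)$ and separate mean and variance to get
\[
\cG(\rho^{\otimes m})\le J(p^*)+\frac{nG^2}{2\tau m}\alpha^2\EE_\rho\bar u^2\le(1+\Delta)J(p^*).
\]
Also $J(p^*)\le J(p_0)\le n/(2\tau)=O(N)$. By \eqref{eq:logdet} and the optimality of $\mu$,
\[
\cG(\mu)-o(\sqrt N)\sqrt{\cG(\mu)}\le J(p^*)+o(N),\qquad\text{and hence}\qquad\cG(\mu)\le J(p^*)+o(N).
\]
Let $\mu_1$ be the law of $\btheta_1$ under $\mu$, and let $\bar b(\btheta)=\EE_\mu[b_1^*\mid\btheta_1=\btheta]$. Define $\bar p$ by $\btheta\sim\mu_1$ and $u\mid\btheta\sim\cN(\bar b(\btheta)/\alpha,1)$. By exchangeability, $f(\bar p)=\bar f_m$. Jensen's inequality and $m\KL(\mu_1\|\rho_0)\le\KL(\mu\|\rho_0^{\otimes m})$ give
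\[
J(\bar p)=\frac1{2\tau}\|\yb-\bar f_m(\Xb)\|_2^2+\frac12\EE_{\mu_1}\bar b^2+\alpha^2\KL(\mu_1\|\rho_0)\le\cG(\mu).
\]
Thus $\bar p$ is a near-minimizer.
\end{proof}

\section{Conclusion}
In high dimension, a two-layer network trained to equilibrium by noisy gradient descent is a kernel machine plus a lasso. The single number $\omega$ decides how much is learned beyond the kernel, and features can be learned while the parameter distribution remains asymptotically at initialization. Our results do not cover the integer exponents excluded by Assumption~\ref{as:scale}, the proportional regime $n\asymp d$, or non-uniform inputs. They also leave open how long training takes to reach this limit.

\appendix
\section{Proof of Lemmas in Section~\ref{sec:proof}}\label{app:A}
We use two auxiliary lemmas, which are proved in Appendix~\ref{app:B}. The first concerns the atoms.

\begin{lemma}\label{lem:atoms}
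\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $\|\psi_{\wb,s}\|\le\sqrt2G\,c(\wb,s)$ and $\|\psi_{\wb,s}\|_{L^4}\le Cc(\wb,s)$. In particular, $\|\phi\|_*\le\sqrt2G\|\phi\|$ for all $\phi$.
\item If $c(\wb,s)<\eta\le1/2$, then there is $(\wb',s')$ with $c(\wb',s')=\eta$ and $\|\psi_{\wb,s}/c(\wb,s)-\psi_{\wb',s'}/\eta\|\le C\eta$.
\end{enumerate}
\end{lemma}

The second concerns the sub-Gaussian norm $\|B\|_\sg=\inf\{t>0:\EE_0e^{B^2/t^2}\le2\}$, which dominates $\|B\|_0$.

\begin{lemma}\label{lem:sg}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\|B\|_\sg\le\alpha$, then $\EE_0R(B)\le\|B\|_\sg^4/\alpha^2$.
\item If $\|B\|_\sg\le\zeta\alpha$ with $0<\zeta\le1$, then $\EE_0R(B)\le\zeta\|B\|_0^2+2\alpha^2e^{-1/(2\zeta)}$.
\item If $B$ is $L$-Lipschitz, then $\|B-\EE_0B\|_\sg\le2L$.
\item Let $\xi_1,\dots,\xi_n\in[-1,1]$ be independent and centered. Let $\vb:\RR^d\to\RR^n$ satisfy $\|\vb(\btheta)\|_2\le L$ for all $\btheta$. Then $\EE_{\bxi}\|\bxi^\top\vb\|_\sg\le3L$.
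\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:split}}
Let $\varrho$ be the density of the $\btheta$-marginal of $p$ with respect to $\rho_0$. Put $\bar u=\EE_p[u\mid\btheta]$ and $a=\alpha\varrho\bar u$, so that $f(p)=T^*a$. A law with mean $\bar u$ has KL-divergence at least $\bar u^2/2$ to $\cN(0,1)$. By the chain rule,
\[
\KL(p\|p_0)\ge\EE_0\Gamma,\qquad\Gamma=\varrho\log\varrho-\varrho+1+\varrho\bar u^2/2.
\]
For real $h$ and $t=h^2/(2\alpha^2)$ we have $ah\le\alpha^2(\varrho\bar u^2/2+\varrho t)$ and $\varrho t\le\varrho\log\varrho-\varrho+e^t$. Hence $ah-\Lambda(h)\le\alpha^2\Gamma$. Let $a_1$ solve $\Lambda'(a_1)=a$, and put $a_2=a-a_1=R'(a_1)$. Then $|a_1|,|a_2|\le|a|$, and
\[
\tfrac12a_1^2+R^*(a_2)=\tfrac12a_1^2+a_2a_1-R(a_1)=aa_1-\Lambda(a_1)\le\alpha^2\Gamma.
\]
Taking expectations proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:kernel}}
(a) Let $K_{>L}(\xb,\xb')=\sum_{l>L}\hs_l^2(\xb^\top\xb')^l$. For fixed $L$, the Schur test gives
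\begin{equation}\label{eq:tail}
\|K_{>L}\|_{L^2\to L^2}\le G^2\,\EE|\xb^\top\xb'|^{L+1}=O(d^{-(L+1)/2}).
\end{equation}
By the Funk--Hecke formula, the kernel $(\xb^\top\xb')^l$ annihilates the spherical harmonics of degree $j$ unless $l=j+2i$ with $i\ge0$. In that case its eigenvalue is
\[
\frac{(j+2i)!}{2^i\,i!}\prod_{r=0}^{i+j-1}(d+2r)^{-1}.
\]
Let $\mu_j$ be the eigenvalue of $K$ in degree $j$, and apply \eqref{eq:tail} with $L=2k+1$. If $\hs_{j+2i}\ne0$ for some $i$ with $i+j\le k$, then $\mu_j\ge d^{-k}/C$. Otherwise $\mu_j\le Cd^{-k-1}$, uniformly in $j$. Since $d^k\ll N\ll d^{k+1}$, this proves (a). The harmonics of degree $j$ have dimension $D_j\sim d^j/j!$, so we also get $\mu_jD_j\to\hs_j^2$ for $j\le k$. The trace of $K$ is $\sum_j\hs_j^2$, and therefore $\sum_{j>k}\mu_jD_j\to\kappa$.

(c) Consider any sum of harmonic spaces of degree at most $k$, of dimension $D=O(d^k)$. Let $\bm\Phi$ be the $n\times D$ matrix of values of an orthonormal basis at the inputs. By rotation invariance, each row has squared norm $D$. Since $n\ge\kappa d^{k+\delta}$, the matrix Chernoff inequality \citep{tropp} gives, w.h.p.,
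\begin{equation}\label{eq:chernoff}
(n/2)\Ib\preceq\bm\Phi^\top\bm\Phi\preceq2n\Ib.
\end{equation}
For the space $\cP$ we have $\EE\|\bm\Phi^\top\rb\|_2^2=nD\,\EE r^2$, and $\|\Pi\rb\|_2^2\le2\|\bm\Phi^\top\rb\|_2^2/n$ w.h.p. This proves (c).

(b) Let $\Gb_j$ be the Gram matrix of the Gegenbauer polynomial of degree $j$, normalized to have unit diagonal. Then $\Kb=\sum_j\mu_jD_j\Gb_j$. Let $\Kb_\cP$ collect the degrees that occur in $\cP$. By \eqref{eq:chernoff}, each remaining degree $j\le k$ contributes a matrix of norm at most $Cnd^{-k-1}=o(\bt)$ w.h.p. It therefore suffices to prove that $\sup_{j>k}\EE\|\Gb_j-\Ib\|_2=o(\bt)$.

Let $n_0=\lfloor d^{k+1-\delta/2}\rfloor$, and suppose first that $n\le n_0$. Proposition~3 of \citet{gmmm} states that $\EE\|\Gb_j-\Ib\|_2\to0$ for fixed $j$ if $n\le d^je^{-A_d\sqrt{\log d}}$ with $A_d\to\infty$. This covers $k<j\le2k+2$. For $j\ge2k+3$ we have $\EE\|\Gb_j-\Ib\|_F^2\le n^2/D_j\le n_0^2/D_{2k+3}\to0$.

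If $n>n_0$, split the sample into at most $2n/n_0$ blocks of size at most $n_0$. The norm of a positive semi-definite matrix is at most the sum of the norms of its diagonal blocks. The first case thus gives $\sup_{j>k}\EE\|\Gb_j-\Ib\|_2=O(n/n_0)=O(\bt d^{-\delta/2})$.\qed

\subsection{Proof of Lemma~\ref{lem:key}}
The statement involves the scaling only through $d$, $N$ and $\alpha$. Decreasing $\alpha$ with $N$ fixed increases $\Lambda$, and $\|\phi\|_*\le\sqrt2GM$ always holds. We may therefore assume that $\omega_0\le\omega\le\max\{\omega_0,\sqrt2GM/\gamma\}$. Put $Z=NT\phi/\alpha=\sqrt d\,T\phi/\omega$. We first show that
\begin{equation}\label{eq:expmom}
\EE_0\exp\big(Z^2/(2\sqrt\gamma)\big)=O(1).
\end{equation}

\emph{Reduction to bounded dimension.} Let $\epsilon=\omega_0\gamma^{1/4}(1-\sqrt\gamma)/2$. For a subspace $V\subset\RR^d$, let $\xb_V$ be the projection of $\xb$ onto $V$, and let $\phi_V=\EE[\phi\mid\xb_V]$. The functions
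\[
t_{\btheta,\vb}(\xb)=\sqrt d\,\sigma'(\btheta^\top\xb)\,\vb^\top\xb,\qquad\btheta\in\RR^d,\quad\|\vb\|_2=1,
\]
have $L^2$ norm at most $G$. Start with $V=\{0\}$. If $|\la\phi-\phi_V,t_{\btheta,\vb}\ra|>\epsilon$ for some $\btheta,\vb$, replace $V$ by $V'=V+\mathrm{span}(\btheta,\vb)$. Since $t_{\btheta,\vb}$ is a function of $\xb_{V'}$,
\[
\|\phi_{V'}\|^2-\|\phi_V\|^2=\|\phi_{V'}-\phi_V\|^2>\epsilon^2/G^2.
\]
The procedure therefore stops at a subspace $V$ of dimension $\ell\le2G^2M^2/\epsilon^2$. Write $Z=Z_1+Z_2$ with $Z_1=\sqrt d\,T\phi_V/\omega$. The derivative of $Z_2$ at $\btheta$ in direction $\vb$ equals $\la\phi-\phi_V,t_{\btheta,\vb}\ra/\omega$, so $Z_2$ is $(\epsilon/\omega_0)$-Lipschitz. Its mean is zero because $\phi-\phi_V$ has mean zero. Lemma~\ref{lem:sg}(c) gives
\begin{equation}\label{eq:Z2}
\|Z_2\|_\sg\le\gamma^{1/4}(1-\sqrt\gamma).
\end{equation}

\emph{The structured part.} Let $\vb$ be a unit vector orthogonal to $V$. Let $\Delta(\xb_V)\in[0,1]$ be the total variation distance between $\cN(0,1)$ and the conditional law of $\sqrt d\,\vb^\top\xb$ given $\xb_V$. It does not depend on $\vb$. By \citet{df}, the joint law of $\ell+1$ coordinates of $\sqrt d\,\xb$ is within $2(\ell+4)/(d-\ell-4)$ of the standard Gaussian in total variation. Hence
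\begin{equation}\label{eq:df}
\|\Delta\|^2\le\EE\Delta=O(1/d).
\end{equation}
For a given $\btheta$, put $\wb=\btheta_V/\sqrt d$ and $s=\|\btheta-\btheta_V\|_2/\sqrt d$. Then
\[
\big|\EE[\sigma(\btheta^\top\xb)\mid\xb_V]-\hs_0-\psi_{\wb,s}\big|\le2G\Delta.
\]
We have $T\phi_V(\btheta)=\la\phi,\EE[\sigma(\btheta^\top\xb)\mid\xb_V]\ra$, and $\la\phi,\hs_0\ra=0$ because $\hs_0\in\cP$. Thus $\|\phi\|_*\le\gamma\omega$ implies
\begin{equation}\label{eq:Z1}
|Z_1(\btheta)|\le\gamma\sqrt d\,c(\wb,s)+O(1).
\end{equation}
Under $\rho_0$ we can write $d\,c(\wb,s)^2=Y_1+Y_2-d-d\log(Y_2/d)$, where $Y_1$ and $Y_2$ are independent chi-square variables with $\ell$ and $d-\ell$ degrees of freedom. Fix $t\in(0,1)$ and put $a=((1-t)d-\ell)/2$. Direct integration and Stirling's formula give
\begin{equation}\label{eq:wilks}
\EE_0e^{td\,c(\wb,s)^2/2}=(1-t)^{-\ell/2-a}\Big(\frac d{2e}\Big)^{td/2}\frac{\Gamma(a)}{\Gamma((d-\ell)/2)}\ \longrightarrow\ (1-t)^{-(\ell+1)/2}.
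\end{equation}
By \eqref{eq:Z1} and the convexity of the square,
\[
\frac{Z^2}{2\sqrt\gamma}\le\sqrt\gamma\cdot\frac{\sqrt\gamma\,d\,c(\wb,s)^2}2+(1-\sqrt\gamma)\cdot\frac{Z_2^2}{\sqrt\gamma(1-\sqrt\gamma)^2}+O(1).
\]
H\"older's inequality, \eqref{eq:Z2} and \eqref{eq:wilks} with $t=\sqrt\gamma$ now prove \eqref{eq:expmom}.

\emph{Conclusion.} If $k=0$, then $\alpha^2=\omega^2N^2/d=o(N)$, and \eqref{eq:expmom} finishes the proof. Let $k\ge1$. We have $e^{z^2/2}-1\le z^2$ for $|z|\le1$. So by H\"older's inequality and \eqref{eq:expmom},
\[
\EE_0\Lambda(NT\phi)\le\|NT\phi\|_0^2+O(\alpha^2)\,\rho_0(|Z|>1)^{1-\sqrt\gamma}.
\]
By Lemma~\ref{lem:kernel}(a), the first term is $O(N^2d^{-k-1})=o(N)$, and $\|Z\|_0^2=O(d^{-k})=O(1/d)$. Fix an integer $L\ge2$. Let $Z_{\le L}$ be the projection of $Z$ onto the polynomials in $\btheta$ of degree at most $L$. Gaussian hypercontractivity gives $\EE_0|Z_{\le L}|^L=O(d^{-L/2})$. By \eqref{eq:tail},
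\[
\|Z-Z_{\le L}\|_0^2=d\,\omega^{-2}\la\phi,K_{>L}\phi\ra=O(d^{(1-L)/2}).
\]
As $L$ is arbitrary, $\rho_0(|Z|>1)$ decays faster than every power of $d$. Since $\alpha^2=O(d^{2k+1})$, the second term is $o(1)$. All of these estimates are uniform in $\phi$.\qed

\subsection{Proof of Lemma~\ref{lem:lasso}}
Let $(f_j)$ be a minimizing sequence. Then $f_j\to f_\omega$ and $\|f_j\|_\cB\to b$, where
\[
\inf\cE_\omega=\tfrac12\|\phi\|^2+\omega b\le\cE_\omega(0)=\tfrac12\|f^*\|^2\le\tfrac12.
\]
Compare $f_j$ with $f_j+tq$ for $q\in\cP$, with $f_j+t\psi_{\wb,s}$, and with $(1+t)f_j$. Letting $j\to\infty$ and then $t\to0^\pm$ gives
\begin{equation}\label{eq:kkt}
\phi\perp\cP,\qquad\|\phi\|_*\le\omega,\qquad\la\phi,f_\omega\ra=\omega b.
\end{equation}
The formula for $\inf\cE_\omega$ follows. Next let $f=q+\sum_lb_l\psi_{\wb_l,s_l}$ with $\sum_l|b_l|c(\wb_l,s_l)\le B$. Lemma~\ref{lem:atoms}(a) and \eqref{eq:hyper} give
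\begin{equation}\label{eq:L4}
\|q\|+\|f\|_{L^4}\le C(\|f\|+B).
\end{equation}
We apply this to $f_j$ with $B=1/\omega$, and Fatou's lemma bounds $\|f_\omega\|_{L^4}$.\qed

\subsection{Proof of Lemma~\ref{lem:upper}}
Fix $\eta\in(0,1)$. In both settings, for large $d$ there is a deterministic function $f_0=q+\sum_{l\ge1}b_l\psi_{\wb_l,s_l}$ with $q\in\cP$ such that, writing $c_l=c(\wb_l,s_l)$,
\begin{equation}\label{eq:f0}
\sum_l|b_l|c_l=O(1),\qquad\tfrac12\big(\|f_0-f^*\|^2+\varsigma^2\big)+\omega\sum_l|b_l|c_l\le v^*+\eta.
\end{equation}
Lemma~\ref{lem:atoms}(b) lets us replace the atoms of very small price. This keeps every product $|b_l|c_l$ fixed and moves $f_0$ by an arbitrarily small amount. So we may assume that all $c_l$ are bounded below by a positive constant that does not depend on $d$. Then $\sum_l|b_l|=O(1)$. By \eqref{eq:L4}, $\|q\|$ and $\|f_0\|_{L^4}$ are also $O(1)$.

By Lemma~\ref{lem:kernel}(a), the function $q-\hs_0\sum_lb_l\in\cP$ equals $T^*a_0$ for some $a_0$ with $\|a_0\|_0^2=O(d^k)=o(N)$. By Lemma~\ref{lem:kernel}(b), $\Kb+\tau\Ib\succeq(1-o_\PP(1))\bt\,\Ib$. Put
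\[
\vb=(\Kb+\tau\Ib)^{-1}(\yb-f_0(\Xb)),\qquad a=a_0+H_\vb,\qquad\pi_l=\frac{|b_l|}{\alpha\sqrt d\,c_l},\qquad\pi_0=1-\sum_{l\ge1}\pi_l=1-o(1).
\]
Define $p$ as the following mixture.
\begin{itemize}[leftmargin=*]
\item With probability $\pi_0$, draw $\btheta\sim\rho_0$ and $u\mid\btheta\sim\cN(a(\btheta)/(\alpha\pi_0),1)$.
\item With probability $\pi_l$, draw independently $\btheta\sim\cN(\sqrt d\,\wb_l,s_l^2\Ib_d)$ and $u\sim\cN(\mathrm{sign}(b_l)\sqrt d\,c_l,1)$.
\end{itemize}
Then $f(p)=f_0+T^*H_\vb$, so $\yb-f(p,\Xb)=\tau\vb$. The components have KL-divergence $\|a\|_0^2/(2\alpha^2\pi_0^2)$ and $dc_l^2$ to $p_0$, respectively. By convexity of the KL-divergence and $\alpha\sqrt d=N\omega$,
\[
J(p)\le\frac\tau2\|\vb\|_2^2+\frac{\|a\|_0^2}{2\pi_0}+N\omega\sum_l|b_l|c_l.
\]
Finally, since $\|f_0\|_{L^4}=O(1)$, Chebyshev's inequality gives
\[
\tau\|\vb\|_2^2+\|H_\vb\|_0^2\le(1+o_\PP(1))\frac{\|\yb-f_0(\Xb)\|_2^2}\bt=N\big(\|f_0-f^*\|^2+\varsigma^2+o_\PP(1)\big).
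\]
Together with $\|a_0\|_0^2=o(N)$ and \eqref{eq:f0}, this yields $J(p)\le N(v^*+\eta+o_\PP(1))$. As $\eta$ is arbitrary, the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:lower}}
By Lemma~\ref{lem:kernel}(b,c) and Chebyshev's inequality,
\begin{align*}
\gb^\top\yb&=N\big[(1-\epsilon)(\la\phi,f^*\ra+\varsigma^2)+o_\PP(1)\big],\\
\gb^\top(\Kb+\tau\Ib)\gb&=N\big[(1-\epsilon)^2(\|\phi\|^2+\varsigma^2)+o_\PP(1)\big].
\end{align*}
It remains to prove that $\EE_0R(H_\gb)=o_\PP(N)$. Let $\gamma=\sqrt{1-\epsilon}$ and $\eb=\yb-f^*(\Xb)$, so that $\rb=\phi(\Xb)+\eb$. Then $H_\gb=\gamma^2(NT\phi+B_1+B_2+B_3)$, where
\[
B_1=\frac{H_{\Pi^\perp\eb}}\bt,\qquad B_2=\frac{H_{\phi(\Xb)}-nT\phi}\bt,\qquad B_3=-\frac{H_{\Pi\phi(\Xb)}}\bt.
\]
By convexity,
\[
R(H_\gb)\le\Lambda(\gamma NT\phi)+\sum_{l=1}^3R\big(3B_l/(1-\gamma)\big).
\]
In the setting of Theorem~\ref{thm:rich} we have $\phi=0$, and only the term with $B_1$ is present. For the other terms we may therefore assume that $\omega\ge\omega_0$. The first term has expectation $o(N)$, by Lemma~\ref{lem:key} applied to $\gamma\phi$.

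\emph{The terms $B_1$ and $B_2$.} Given $\Xb$, the entries of $\eb/2$ are independent, centered and bounded by one. Also $\|\Pi^\perp\sigma(\Xb\btheta)\|_2\le G\sqrt n$. So Lemma~\ref{lem:sg}(d) gives $\EE\|B_1\|_\sg\le C\sqrt n/\bt$. For $B_2$, we symmetrize and apply the same lemma to $\vb(\btheta)=(\phi(\xb_i)\sigma(\btheta^\top\xb_i))_i$. This gives $\EE\|B_2\|_\sg\le C\,\EE\|\phi(\Xb)\|_2/\bt\le C\sqrt n/\bt$. Since $\sqrt n/\bt=\chi\alpha$, Lemma~\ref{lem:sg}(a) bounds both contributions by
\[
O_\PP(\chi^4\alpha^2)=O_\PP(\chi^2N^2/n)=o_\PP(N).
\]

\emph{The term $B_3$.} For any $\vb\in\RR^n$, the function $H_\vb$ is $G\|\Xb\|_2\|\vb\|_2$-Lipschitz and has mean $\hs_0\sum_iv_i$. We take $\vb=\Pi\phi(\Xb)$. Since $\hs_0\in\cP$, the mean equals $\hs_0\sum_i\phi(\xb_i)=O_\PP(\sqrt n)$. We also have the standard bound $\|\Xb\|_2=O_\PP(\sqrt{n/d})$ for $n\ge d$. Lemmas~\ref{lem:kernel}(c) and~\ref{lem:sg}(c) give
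\[
\|B_3\|_\sg=O_\PP\big((1+d^{(k-1)/2})\sqrt n/\bt\big).
\]
For $k\le1$, we conclude as for $B_1$ and $B_2$. Let $k\ge2$. We can write $B_3=H_{\Pi^\perp\phi(\Xb)}/\bt-NT\phi-B_2$. By Lemma~\ref{lem:kernel}(a,b) and the bound on $B_2$, each of these three functions has squared $L^2(\rho_0)$ norm $O_\PP(N)$. Hence $\|B_3\|_0^2=O_\PP(N)$. Put $\alpha_0=\omega_0N/\sqrt d\le\alpha$. Then
\[
\|B_3\|_\sg/\alpha_0=O_\PP\big(\sqrt{d^k/n}\big)=O_\PP(d^{-\delta/2}).
\]
Since $R$ decreases in $\alpha$, we may apply Lemma~\ref{lem:sg}(b) with $\alpha_0$ in place of $\alpha$ and with $\zeta=d^{-\delta/4}$. As $\alpha_0$ is polynomial in $d$, the contribution of $B_3$ is $o_\PP(N)$.\qed

\subsection{Proof of Lemma~\ref{lem:uc}}
Let $\bxi$ be a vector of independent random signs. By symmetrization and the contraction principle \citep{lt}, the left-hand side is at most
\[
\frac4n\,\EE\sup_{F\in\cF_\epsilon}|\bxi^\top F(\Xb)|+\frac{2\|f_\infty\|}{\sqrt n}.
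\]
For $F=T^*(b+a)$ we have $\bxi^\top F(\Xb)=\EE_0[(b+a)H_{\bxi}]$. The first part satisfies $|\EE_0[bH_{\bxi}]|\le\sqrt{2\epsilon N}\|H_{\bxi}\|_\sg$. For the second part, let $L=\min\{\alpha,(N\alpha^2)^{1/4}\}$ and $t=L/\|H_{\bxi}\|_\sg$. Lemma~\ref{lem:sg}(a) gives $\EE_0R(tH_{\bxi})\le N$. By Young's inequality,
\[
|\EE_0[aH_{\bxi}]|\le\frac{\EE_0R^*(a)+\EE_0R(tH_{\bxi})}t\le\frac{2N}L\|H_{\bxi}\|_\sg.
\]
Lemma~\ref{lem:sg}(d) gives $\EE\|H_{\bxi}\|_\sg\le3G\sqrt n$. The claim follows, because $N/n\le1/\kappa$ and
\[
\frac N{L\sqrt n}\le\chi+(N/n)^{1/4}\chi^{1/2}\to0.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:ui}}
Let $h$ be supported on $A$ with $\|h\|\le1$, so that $\|h\|_{L^{4/3}}\le\eta^{1/4}$. By Lemma~\ref{lem:atoms}(a) and \eqref{eq:hyper}, $\|P^\perp\psi_{\wb,s}\|_{L^4}\le C_0\,c(\wb,s)$ for a constant $C_0$. Hence $\|P^\perp h\|_*\le C_0\eta^{1/4}$. Put $M=\omega_0/(2C_0\eta^{1/4})$. Then Lemma~\ref{lem:key} applies to $MP^\perp h$ with $\gamma=1/2$. For $H=NT(MP^\perp h)$, Lemma~\ref{lem:split} and Young's inequality give
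\[
NM\la h,P^\perp f(p)\ra=\EE_0[(a_1+a_2)H]\le\alpha^2\KL(p\|p_0)+\EE_0\Lambda(H)\le2N
\]
for large $d$, uniformly in $h$, $A$ and $p$. Taking the supremum over $h$ proves the lemma.\qed

\section{Proof of Lemmas in Appendix~\ref{app:A}}\label{app:B}
\subsection{Proof of Lemma~\ref{lem:atoms}}
(a) Since $\log s\le s-1$, we have $c(\wb,s)^2\ge\|\wb\|_2^2+(s-1)^2$. Also $|\psi_{\wb,s}(\xb)|\le G(\sqrt d\,|\wb^\top\xb|+|s-1|)$. The variable $\sqrt d\,\wb^\top\xb$ has second moment $\|\wb\|_2^2$ and fourth moment at most $3\|\wb\|_2^4$. Both bounds follow.

(b) The function $\Sigma(t,s)=\EE_\xi\sigma(t+s\xi)$ has bounded first and second derivatives on $\RR\times[1/2,3/2]$. Put $r^2=\|\wb\|_2^2+2(s-1)^2$. If $c(\wb,s)\le1/2$, Taylor's theorem gives $|c(\wb,s)-r|\le Cr^2$ and
\[
\Big\|\frac{\psi_{\wb,s}}{c(\wb,s)}-\frac{\partial_t\Sigma(0,1)\sqrt d\,\wb^\top\xb+\partial_s\Sigma(0,1)(s-1)}r\Big\|\le Cc(\wb,s).
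\]
The second fraction depends only on the direction of $(\wb,s-1)$. We obtain $(\wb',s')$ by moving away from $(0,1)$ in this direction until the price equals $\eta$.\qed

\subsection{Proof of Lemma~\ref{lem:sg}}
(a) For $\epsilon\in[0,1]$ and $x\ge0$, the power series gives $e^{\epsilon x}-1-\epsilon x\le\epsilon^2(e^x-1)$. We apply this with $x=B^2/\|B\|_\sg^2$ and $\epsilon=\|B\|_\sg^2/(2\alpha^2)$.

(b) Where $B^2\le\zeta\alpha^2$, we have $R(B)\le B^4/(4\alpha^2)\le\zeta B^2$. Elsewhere,
\[
R(B)\le\alpha^2e^{B^2/(2\zeta^2\alpha^2)}\le\alpha^2e^{-1/(2\zeta)}e^{B^2/(\zeta\alpha)^2}.
\]

(c) If $\EE e^{tY}\le e^{t^2L^2/2}$ for all real $t$, then averaging over a Gaussian $t$ gives $\EE e^{Y^2/(4L^2)}\le\sqrt2$. By Gaussian concentration this applies to $Y=B-\EE_0B$.

(d) By Hoeffding's lemma, the same bound applies to $Y=\bxi^\top\vb(\btheta)$ for each $\btheta$. So $W=\EE_0e^{(\bxi^\top\vb)^2/(4L^2)}\ge1$ satisfies $\EE_{\bxi}W\le\sqrt2$. Jensen's inequality gives $\EE_0e^{(\bxi^\top\vb)^2/(4L^2W)}\le W^{1/W}\le2$. Hence $\|\bxi^\top\vb\|_\sg\le2L\sqrt W$, and the claim follows.\qed

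\section{Proof of Corollary~\ref{cor:threshold} and Proposition~\ref{prop:index}}\label{app:C}
If $\phi\perp\cP$ and $\|\phi\|_*\le\omega$, then $\la\phi,f\ra\le\omega\|f\|_\cB$ for all $f$. Expanding the square gives
\begin{equation}\label{eq:dual}
\cE_\omega(f)\ge\la\phi,f^*\ra-\tfrac12\|\phi\|^2+\tfrac12\|f^*-\phi-f\|^2.
\end{equation}

\subsection{Proof of Corollary~\ref{cor:threshold}}
If $\omega\ge\omega_c$, apply \eqref{eq:dual} with $\phi=P^\perp f^*$. It gives $\cE_\omega(f)\ge\cE_\omega(Pf^*)+\|f-Pf^*\|^2/2$, so $f_\omega=Pf^*$. The lower bound on the error is then Lemma~\ref{lem:atoms}(a).

Now let $\omega<\omega_c$ and $\phi=f^*-f_\omega$. We have $P^\perp f^*=\phi+P^\perp f_\omega$ and $\|\phi\|_*\le\omega$. Lemma~\ref{lem:atoms}(a) gives $\sqrt2G\|P^\perp f_\omega\|\ge\omega_c-\omega>0$. By \eqref{eq:kkt}, $\la\phi,P^\perp f_\omega\ra=\omega b\ge0$. Hence $\|\phi\|^2\le\|P^\perp f^*\|^2-\|P^\perp f_\omega\|^2$, which is the upper bound. Next, $b>0$ because $\|P^\perp f_\omega\|\le\sqrt2Gb$. From $\omega b=\la\phi,f_\omega\ra\le\|\phi\|_*b$ we obtain $\omega\le\|\phi\|_*\le\sqrt2G\|\phi\|$, which is the lower bound.\qed

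\subsection{Proof of Proposition~\ref{prop:index}}
For $g\in L^2(\cN(0,\Ib_\ell))$, write $\tilde g(\xb)=g(\zb)$ with $\zb=\sqrt d\,\Ub^\top\xb$. Let $|g|_*$ be the dual seminorm of the Gaussian problem. The density of $\zb$ is proportional to $(1-\|\zb\|_2^2/d)_+^{(d-\ell-2)/2}$. Its ratio to the Gaussian density is uniformly bounded and tends to one pointwise. Hence $\la\tilde g_1,\tilde g_2\ra$ converges to the Gaussian inner product for fixed $g_1,g_2$.

The projection $P$ commutes with the rotations that fix $\Ub$. So $P\tilde g$ is a polynomial in $\zb$ of degree at most $k$, and its coefficients converge to those of the Gaussian projection of $g$. We claim that also
\begin{equation}\label{eq:dualconv}
\|\tilde g\|_*\to|g|_*.
\end{equation}
The lower bound follows by using atoms with $\wb$ in the range of $\Ub$. For the upper bound, take any $(\wb,s)$ and put $\wb'=\Ub^\top\wb$ and $s'^2=s^2+\|\wb\|_2^2-\|\wb'\|_2^2$. Then $c(\wb',s')\le c(\wb,s)$. By \eqref{eq:df} and the convergence of the densities, $\la\tilde g,\psi_{\wb,s}\ra$ differs by $o(1)$ from the Gaussian inner product of $g$ with the atom $(\wb',s')$. This holds uniformly in $(\wb,s)$, because the atoms are bounded by $2G$. So the atoms of price at least $\eta$ contribute at most $|g|_*+o(1)$ to $\|\tilde g\|_*$. By Lemma~\ref{lem:atoms}(b), the other atoms contribute at most $C\eta\|\tilde g\|$ more. This proves \eqref{eq:dualconv}, and with Lemma~\ref{lem:atoms}(a) it gives $\omega_c\to\bar\omega_c$.

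The proof of Lemma~\ref{lem:lasso} applies equally to the Gaussian problem. Let $g=\varphi-\varphi_{\bar\omega}$. Then $\|P\tilde g\|\to0$ and $\|P^\perp\tilde g\|_*\le\omega+o(1)$. We may thus use $\phi=(1-o(1))P^\perp\tilde g$ in \eqref{eq:dual}. This shows that $\inf\cE_\omega$ is at least the Gaussian infimum minus $o(1)$.

Let $g_\eta$ be a finite combination of atoms and polynomials whose objective is within $\eta$ of the Gaussian infimum. Then $\cE_\omega(\tilde g_\eta)\le\inf\cE_\omega+\eta+o(1)$. We apply \eqref{eq:dual} with the optimal residual in each of the two problems. It shows that both $\|\tilde g_\eta-f_\omega\|^2$ and $\|\tilde g_\eta-\tilde\varphi_{\bar\omega}\|^2$ are at most $2\eta+o(1)$. Hence $\|f_\omega-\tilde\varphi_{\bar\omega}\|\to0$.

Finally, let $\vb\in\RR^\ell$ be a unit vector and let $t\in(0,1)$. The Gaussian atom $(t\vb,\sqrt{1-t^2})$ equals $\sum_{j\ge1}\hs_jt^jh_j(\vb^\top\zb)$, where the $h_j$ are the orthonormal Hermite polynomials. Since all $\hs_j$ are nonzero, a function orthogonal to all atoms is constant. The atoms and the constants therefore span a dense subspace, so $f^*$ is of Barron type. Moreover, $\bar\omega_c=0$ would force $\varphi$ to be a polynomial, which is impossible for a bounded non-constant function.\qed

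\end{document}
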